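\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\biboptions{sort&compress}

\begin{document}
\begin{frontmatter}

\title{Pooling controller states in unstable linear MASs with input delay: the critical delay of dynamic time-invariant protocols scales as the square root of the group size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, up to constant factors, how long an input delay can be compensated in a multi-agent system (MAS) whose followers each run a linear time-invariant protocol with $r$ states. The agents are identical, controllable and exponentially unstable, and the delay is constant and known. Protocols may depend on the graph, relay signals instantaneously along directed paths, and use samples that are exactly one delay old, but they have no other memory. On every directed graph with a spanning tree rooted at the leader, the critical delay is $\Theta(1+r\sqrt{\kappa})$, where $\kappa$ is the size of the smallest strongly connected component of followers. Cooperation can therefore replace controller memory. For a fixed delay and no disturbances, $N$ strongly connected followers need only $O(\sqrt N\log N)$ states in total. Necessity follows from a new eigenvalue bound for stable delay equations, and sufficiency from an $L^2$ estimate in two complex variables. Once $r$ exceeds the size of an internal model, delays of the same order are compatible with rejection of matched harmonic disturbances and bounded tracking of a leader with unknown bounded input. The constants obtained are large, and no robustness bound is claimed.
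\end{abstract}

\end{frontmatter}

\section{Introduction}

Consensus control asks a group of agents to agree on a trajectory by using relative information. The effect of delay was already studied for integrators in~\cite{olfati}. For general linear agents, adaptive coupling gains led to fully distributed protocols, which require no knowledge of the graph~\cite{li}. Jiang, Peng, Rahmani, Hu and Wen~\cite{jiang} combined such gains with a predictive extended state observer to treat input delay, disturbances and an unknown leader together.

As discussed in~\cite{jiang}, there are two main ways to handle an input delay. Memoryless protocols, such as truncated predictor feedback, allow long delays for agents without exponential instability~\cite{zhou}, but only short delays otherwise~\cite{yoon}. Protocols based on Artstein's reduction~\cite{artstein}, including that of~\cite{jiang}, integrate stored input histories and so have infinite-dimensional memory. This contrast raises two questions. How much memory does a given delay require? And must every follower provide that memory for itself?

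For a single plant, finite-dimensional stabilizers exist for every delay~\cite{kamen}, and reduced-order predictors remain under study~\cite{toledo}. Sequential predictors use a number of stages proportional to the delay, each with a delay line~\cite{najafi,yu}. Copying one of these designs at every follower gives a total order proportional to the number $N$ of followers. On the side of necessity, delay limits are known for PID control~\cite{silva}, for static delayed feedback~\cite{kharitonov,balogh}, and for consensus protocols of prescribed structure~\cite{xu}. A recent study of disturbance rejection argues that population size cannot substitute for memory in each agent~\cite{kuznetsov}. We know of no earlier result on how the least stabilizing order depends on the number of delayed agents.

This paper answers both questions for linear time-invariant protocols that relay signals instantaneously along the graph and whose only delay elements, if any, equal the input delay. For identical, controllable, exponentially unstable agents with $r\ge0$ protocol states each, the critical delay satisfies
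\[
c\,(1+r\sqrt\kappa)\le\tau^*(\mathcal G,r)\le C\,(1+r\sqrt\kappa).
\]
Here $\kappa$ is the size of the smallest strongly connected component of followers, and $c,C>0$ depend only on the agent model (Theorem~\ref{thm:main}). Without protocol states, a large network gains at most a constant factor. With one state per follower, a sufficiently large strongly connected network compensates any prescribed delay. The protocols that do so depend on the graph. This is unavoidable, because a fully distributed protocol must also work when $\kappa=1$.

The necessity proof uses a classical Hermite--Biehler inequality~\cite{levin} together with positive test functions, in the manner of the explicit-formula bounds of number theory~\cite{odlyzko}. The sufficiency proof borrows from Duval and Sibony~\cite{duval} the idea of producing a hypersurface that avoids a given set by solving a $\bar\partial$ equation. The new ingredients are a lattice argument that detects the multiplicity of an unstable eigenvalue, and a weight for the $\bar\partial$ equation that attains the same scale.

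\section{Preliminaries and model formulation}

\subsection{Mathematical preliminaries}

Let $\mathcal G$ be a directed graph with leader $0$ and followers $1,\dots,N$. The weight $a_{ij}$ is positive if $i$ receives information from $j\ne i$, and zero otherwise. The leader receives no information. The follower block $\mathcal L_1=[l_{ij}]$ of the Laplacian has entries $l_{ii}=\sum_{j=0}^Na_{ij}$ and $l_{ij}=-a_{ij}$ for $j\ne i$. For followers $i,j$, write $j\preceq i$ if $j=i$ or there is a directed path from $j$ to $i$. A \emph{component} is a strongly connected component of the follower subgraph, and $\kappa$ is the least size of a component.

The Laplace transform of $\phi$ is $\hat\phi(s)=\int_0^\infty\phi(t)e^{-st}dt$, and $\log^+=\max(\log,0)$. Sums over roots or eigenvalues count multiplicity. Integrals over regions of $\mathbb C$ or $\mathbb C^2$ use Lebesgue measure. We abbreviate plurisubharmonic to psh. Logarithms of moduli of holomorphic functions are psh, and so are positive combinations and finite maxima of psh functions.

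\begin{lemma}[\cite{diekmann}]\label{lem:roots}
The system $\dot Z(t)=A_0Z(t)+A_1Z(t-\tau)$ is exponentially stable if and only if its characteristic function $\det(sI-A_0-A_1e^{-s\tau})$ has no zero in $\re s\ge0$. An equilibrium of a $C^1$ retarded equation is unstable if the characteristic function of its linearization has a zero in $\re s>0$.
\end{lemma}

\begin{lemma}[Carath\'eodory, see \cite{duren}]\label{lem:cara}
If $\sum_{k\ge0}c_k(s-s_0)^k$ has nonnegative real part in $|s-s_0|<\varrho$, then $|c_k|\le2\varrho^{-k}\re c_0$ for all $k\ge1$.
\end{lemma}

\begin{lemma}[H\"ormander \cite{hormander}, Demailly \cite{demailly}]\label{lem:dbar}
Let $\varphi\not\equiv-\infty$ be psh on $\mathbb C^2$, and let $h(s,w)$ be smooth and holomorphic in $w$. If the right side below is finite, there is $v\in L^2_{\rm loc}$ with $\bar\partial v=h\,d\bar s$ and
\[
\int_{\mathbb C^2}\frac{|v|^2e^{-\varphi}}{1+|s|^2}\le\int_{\mathbb C^2}(1+|s|^2)\,|h|^2e^{-\varphi}.
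\]
\end{lemma}

This is the standard $L^2$ estimate for the weight $\varphi+\log(1+|s|^2)$, whose Levi form is at least $(1+|s|^2)^{-2}|ds|^2$. The formulation for nonsmooth weights is also given in~\cite{blocki}.

\subsection{Model formulation}

Following~\cite{jiang}, consider
\begin{equation}\label{eq:agents}
\dot x_i(t)=Ax_i(t)+Bu_i(t-\tau)+Ed_i(t),\qquad \dot d_i(t)=Sd_i(t),\qquad i=0,\dots,N,
\end{equation}
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^l$ and $d_i\in\mathbb R^{n_d}$. The delay $\tau>0$ is constant and known.

\begin{assumption}\label{as:AB}
$(A,B)$ is controllable, $B$ has full column rank, and the largest real part $\alpha$ of an eigenvalue of $A$ is positive.
\end{assumption}

\begin{assumption}\label{as:G}
Every follower can be reached from the leader by a directed path.
\end{assumption}

\begin{assumption}\label{as:S}
$E=BE_0$ for some matrix $E_0$, the eigenvalues of $S$ are simple and lie on the imaginary axis, and $u_0$ is measurable with $\|u_0(t)\|\le\epsilon$.
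\end{assumption}

Assumption~\ref{as:S} is used only in Subsection~\ref{sec:leader}. Until then, $u_0=0$ and all $d_i=0$.

Follower $i$ has the tracking error $\tilde x_i=x_i-x_0$ and measures $\xi_i=\sum_{j=0}^Na_{ij}(x_i-x_j)$. It has a protocol state $\eta_i\in\mathbb R^r$. With $\varpi_j=[\xi_j^T,\eta_j^T]^T$, the protocols considered are
\begin{equation}\label{eq:protocol}
\dot\eta_i(t)=\sum_{j\preceq i}\big[K^1_{ij}\varpi_j(t)+K^2_{ij}\varpi_j(t-\tau)\big],\qquad
u_i(t)=\sum_{j\preceq i}K^3_{ij}\varpi_j(t).
\end{equation}
The real constant gains may depend on the agent model, $\tau$ and $\mathcal G$. The terms with $K^2_{ij}$ allow an observer to use the delayed inputs $u_j(t-\tau)$. They are covered by the impossibility results and are not used in the constructions. The case $r=0$ is memoryless.

\begin{definition}
A protocol~\eqref{eq:protocol} \emph{achieves consensus tracking} if the closed-loop system for $Z=(\tilde x,\eta)$ is exponentially stable. The \emph{critical delay} $\tau^*(\mathcal G,r)$ is the supremum of the delays for which such a protocol with $r$ states per follower exists.
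\end{definition}

\begin{remark}
The protocol is designed for the given delay, so $\tau^*$ does not measure robustness to an unknown delay. Time-varying schemes such as~\cite{insperger}, sampled-data schemes, and protocols with other delay lines or distributed delays are outside the class~\eqref{eq:protocol}.
\end{remark}

\begin{lemma}\label{lem:blocks}
Let Assumption~\ref{as:G} hold.
\begin{enumerate}
\item[(i)] Each $\tilde x_i$ is a constant linear combination of the $\xi_j$ with $j\preceq i$.
\item[(ii)] The closed loop is block triangular with respect to the components. The diagonal block of a component with $N'$ followers has the form $\dot Z=A_0Z+A_1Z(t-\tau)$ in dimension $(n+r)N'$. Every eigenvalue of $A$ is an eigenvalue of $A_0$ with geometric multiplicity at least $N'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\xi=(\mathcal L_1\otimes I_n)\tilde x$, and $\mathcal L_1$ is nonsingular under Assumption~\ref{as:G}. Its inverse is a polynomial in $\mathcal L_1$, which proves (i). The equations of follower $i$ involve only followers $j\preceq i$, which gives triangularity. Since the input is delayed, the rows of $A_0$ belonging to $\tilde x$ are $[I_{N'}\otimes A,\ 0]$. Each left eigenvector of $A$ therefore gives $N'$ independent left eigenvectors of $A_0$.
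\end{proof}

\section{Main results}

Subsection~\ref{sec:limits} limits the delay, and Subsection~\ref{sec:design} constructs protocols that reach this limit up to a constant. Subsection~\ref{sec:main} combines the two. Subsection~\ref{sec:leader} adds the disturbances and the leader's input.

\subsection{Limits on the delay}\label{sec:limits}

Scale time so that $\tau=1$. For $A_0,A_1\in\mathbb C^{M\times M}$, put
\[
\Pi(s,z)=\det(sI-A_0-zA_1),\qquad F(s)=\Pi(s,e^{-s}).
\]
The polynomial $\Pi$ is monic of degree $M$ in $s$ and has degree at most $\rank A_1$ in $z$. In particular, $F(s)/s^M\to1$ and $F'(s)=O(|s|^{M-1})$ as $s\to\infty$ in $\re s\ge0$.

\begin{lemma}\label{lem:pos}
Suppose that $F$ has no zero in $\re s>0$, and let $q\ge\rank A_1$.
\begin{enumerate}
\item[(i)] $\re(F'/F)\ge-q/2$ in $\re s>0$.
\item[(ii)] $F'/F=\hat\nu$, where $e^{-\varepsilon t}\nu(t)$ is integrable for each $\varepsilon>0$, and $\nu(t)=\tr e^{A_0t}$ on $(0,1)$.
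\item[(iii)] Let $\phi$ be real, bounded and continuous on $[0,\infty)$, and define the harmonic function
\[
\Lambda_\phi(s)=\frac q2\,\phi(0)+\re\int_0^\infty\phi(t)\nu(t)e^{-st}dt .
\]
If $\re\hat\phi\ge0$ on a line $\re s=\sigma_1>0$, then $\Lambda_\phi\ge0$ in $\re s>\sigma_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x>0$. The function $e^{-qs}\,\overline{F(x-\bar s)}/F(x+s)$ is holomorphic and bounded in $\re s\ge0$, with modulus one on the imaginary axis. Its modulus is therefore at most one. Differentiating the logarithm of its modulus in $\re s$ at $s=iy$ gives $-q-2\re(F'/F)(x+iy)\le0$. This is (i).

The function $F'/F$ is $O(1/|s|)$ in each half-plane $\re s\ge\varepsilon$, so the Paley--Wiener theorem provides $\nu$. In a half-plane far enough to the right, $F'/F-\tr(sI-A_0)^{-1}=e^{-s}O(1/|s|)$. Hence $\nu(t)-\tr e^{A_0t}$ vanishes on $(0,1)$, which is (ii).

In (iii), the continuous integrable function $\phi(|t|)e^{-\sigma_1|t|}$ has a nonnegative Fourier transform. It thus equals $\int k(y)e^{iyt}dy$ with $k\ge0$ and $\int k=\phi(0)$. By Fubini's theorem and (i),
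\[
\Lambda_\phi(s)=\int k(y)\Big[\frac q2+\re\frac{F'}{F}(s-\sigma_1-iy)\Big]dy\ge0.\qedhere
\]
\end{proof}

We use three test functions. With $\{t\}$ the fractional part of $t$, let
\[
\phi_0(t)=\max(1-t,0),\qquad \phi_1(t)=\frac{\{t\}(1-\{t\})}{t},\quad\phi_1(0)=1,\qquad \phi_2=\phi_1-\phi_0,
\]
and write $\Lambda_j=\Lambda_{\phi_j}$. The continuous function $\phi_2$ vanishes on $[0,1]$. Between consecutive positive integers $|\phi_2''|\le4$, and at these integers $\phi_2'$ jumps by at most $1$. Integrating by parts twice gives
\begin{equation}\label{eq:test}
\hat\phi_0(s)=\frac1s-\frac{1-e^{-s}}{s^2},\qquad\text{and}\qquad
|\hat\phi_2(s)|\le\frac{6e^{-\re s}}{|s|^2}\quad\text{for }\re s\ge2 .
\end{equation}
Consequently, for $\re s\ge2$,
\begin{equation}\label{eq:test2}
\re\hat\phi_0(s)\ge\frac{\re s-2}{|s|^2},\qquad \re\hat\phi_1(s)\le\frac{3\re s}{|s|^2}.
\end{equation}

\begin{theorem}\label{thm:limit}
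There is an absolute constant $K_0$ with the following property. Let $A_0,A_1\in\mathbb C^{M\times M}$, and suppose that $\det(sI-A_0-A_1e^{-s\tau})$ has no zero in $\re s>0$. If $a$ is an eigenvalue of $A_0$ with geometric multiplicity at least $N\ge1$, then
\[
\tau\re a\le K_0\,\frac{M}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
After scaling time and translating $s$ vertically, $\tau=1$ and $a$ is real. Suppose that $a>K_0M/\sqrt N$. Below, $C$ and $C_1$ denote absolute constants that do not depend on $K_0$, and $K_0$ is taken sufficiently large. Put $\sigma=a/2$, $\delta=1/40$ and $q=M$. Since $1\le N\le M$,
\begin{equation}\label{eq:large}
\sigma\ge K_0\sqrt M/2,\qquad N\sigma\ge K_0M/2 .
\end{equation}
We study $h(y)=\log|F(\sigma+iy)|$ on the lattices $Y_\theta=\theta+2\pi\mathbb Z$, using the operator
\[
\mathcal Dh(y)=\frac1{2\pi^2}\sum_{k\ne0}\frac{h(y+2\pi k)-h(y)}{k^2}.
\]
For $s=\sigma+iy$, Lemma~\ref{lem:pos}(ii) gives
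\[
h(y+2\pi k)+h(y-2\pi k)-2h(y)=\re\int_0^\infty\frac{2-2\cos2\pi kt}{t}\,\nu(t)e^{-st}dt .
\]
Since $\sum_{k\ge1}(1-\cos2\pi kt)/k^2=\pi^2\{t\}(1-\{t\})$, it follows that
\begin{equation}\label{eq:D}
\mathcal Dh(y)=\Lambda_1(\sigma+iy)-M/2 .
\end{equation}
The same computation with $\nu\equiv1$ gives $\mathcal D\log|b+iy|=\re\hat\phi_1(b+iy)$ for $b>0$.

\medskip
\emph{Step 1: on every lattice, $\mathcal Dh\ge-3\delta$ except at $CM$ points or fewer.}
Let $\sigma_1=\log(240M)$. By~\eqref{eq:test} and~\eqref{eq:test2}, Lemma~\ref{lem:pos}(iii) applies to both $\phi_0$ and $(\delta/M)\phi_0+\phi_2$. Hence
\begin{equation}\label{eq:compare}
\Lambda_1\ge(1-\delta/M)\Lambda_0\ge0\qquad\text{in }\re s>\sigma_1 .
\end{equation}
Let $\lambda$ range over the eigenvalues of $A_0$. By Lemma~\ref{lem:pos}(ii),
\[
\Lambda_0(s)=\frac M2+\re Q_0(s)+\re\big(e^{-s}Q_1(s)\big),\qquad
Q_1=\sum_\lambda\frac1{(s-\lambda)^2},\quad Q_0=\sum_\lambda\frac1{s-\lambda}-Q_1 .
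\]
For $y_*\in Y_\theta$, put $s_*=\sigma+iy_*$ and $J=[y_*-2\pi,y_*+2\pi]$. Discard the points $y_*$ within $4\pi$ of some $\im\lambda$. For the remaining points,
\[
\max_{y\in J}|\re Q_0(\sigma+iy)|\le4\sum_\lambda\frac{|\sigma-\re\lambda|+1}{|s_*-\lambda|^2}.
\]
The sum of the right side over these points is at most $CM$. Discard those at which it exceeds $\delta$. The function $\re Q_1(\sigma+iy)$ is a polynomial of degree at most $4M$ divided by a nonnegative one, so it changes sign at most $4M$ times. Discard also the points for which it changes sign in $J$. In total, at most $CM$ points have been discarded.

Let $y_*$ be any other point. At $y=k\pi$ we have $\re(e^{-s}Q_1)=(-1)^ke^{-\sigma}\re Q_1$. Each half of $J$ therefore contains a point where this term is nonnegative. At that point $\Lambda_0\ge M/2-\delta$, and so $\Lambda_1\ge M/2-2\delta$ by~\eqref{eq:compare}. Lemma~\ref{lem:cara}, with $\varrho=\sigma-\sigma_1\ge K_0\sqrt M/4$, gives
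\[
\Lambda_1(s_*+it)\le\Big(1+\frac{4t^2}{\varrho^2}\Big)\Lambda_1(s_*)+t\,\partial_y\Lambda_1(s_*),\qquad|t|\le2\pi .
\]
Use the half of $J$ on which the last term is nonpositive. Then
\[
\Lambda_1(s_*)\ge M/2-2\delta-8\pi^2M/\varrho^2\ge M/2-3\delta ,
\]
and~\eqref{eq:D} proves the claim.

\medskip
\emph{Step 2: decomposition on a lattice.}
For $y\in Y_\theta$, the exponential $e^{-\sigma-iy}$ has the constant value $z_\theta=e^{-\sigma-i\theta}$. Write the roots of $\Pi(\cdot,z_\theta)$ as $s_j=\sigma+b_j+ic_j$ with $b_j,c_j$ real, and put $b_j'=(b_j^2+4)^{1/2}$. On $Y_\theta$ we then have $h=v-\mu$, where
\[
v=\sum_{j=1}^Mv_j,\qquad v_j(y)=\log|b_j'+i(y-c_j)|,\qquad
\mu(y)=\frac12\sum_{j=1}^M\log\Big(1+\frac4{b_j^2+(y-c_j)^2}\Big)\ge0 .
\]
By~\eqref{eq:test2}, $\mathcal Dv_j(y)\le3b_j'/(b_j'^2+(y-c_j)^2)$, and the sum of this bound over $Y_\theta$ is at most $C$. Also, the sum of $\mu$ over the lattice points at distance at least $\pi$ from every $c_j$ is at most $CM$. Together with Step 1, this shows that every lattice contains a point $y_*$ with
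\[
|y_*|\le C_1M,\qquad\mu(y_*)\le\delta,\qquad\mathcal Dv(y_*)\le\delta,\qquad\mathcal Dh(y_*)\ge-3\delta .
\]
At this point,
\begin{equation}\label{eq:upper}
2\sum_{y\in Y_\theta\setminus\{y_*\}}\frac{\mu(y)}{(y-y_*)^2}-\frac{\mu(y_*)}6=\mathcal D\mu(y_*)\le4\delta .
\end{equation}

\medskip
\emph{Step 3: the multiplicity makes $\mu$ large on some lattice.}
Put $\omega(y)=2\sigma/(\sigma^2+y^2)$ and
\[
P_\theta=\sum_{y\in Y_\theta}\omega(y)=\frac{\sinh\sigma}{\cosh\sigma-\cos\theta}.
\]
This is the Poisson kernel of the disc $|z|<e^{-\sigma}$ at the point $e^{-a}$. The matrix $aI-A_0$ has nullity at least $N$, so $z^N$ divides $\Pi(a,z)$. Subharmonicity of $\log|\Pi(a,z)/z^N|$ gives
\begin{equation}\label{eq:schwarz}
\log|F(a)|+N\sigma\le\int_0^{2\pi}P_\theta\log|\Pi(a,z_\theta)|\,\frac{d\theta}{2\pi}.
\end{equation}
The function $\log|F(s)/s^M|$ is bounded and harmonic in $\re s\ge\sigma$, and $\log|s|$ is its own Poisson integral there. Hence
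\begin{equation}\label{eq:poisson}
\log|F(a)|=\int_0^{2\pi}\sum_{y\in Y_\theta}\omega(y)h(y)\,\frac{d\theta}{2\pi}.
\end{equation}
Next, $|a-s_j|\le|\sigma+iy|+|b_j'+i(y-c_j)|$ and $\log(1+t)\le\sqrt t$. Therefore
\[
\sum_{y\in Y_\theta}\omega(y)\big(\log|a-s_j|-v_j(y)\big)
\le\sum_{y\in Y_\theta}\frac{2\sigma}{|\sigma+iy|^{3/2}\,|2+i(y-c_j)|^{1/2}}
\le C\int_{\mathbb R}\frac{dt}{|1+it|^{3/2}\,|t-c_j/\sigma|^{1/2}}\le C .
\]
The comparison with the integral is valid because the summand changes by a bounded factor over an interval of length $2\pi$. Summing over $j$ yields
\[
\sum_{Y_\theta}\omega\mu\ge P_\theta\log|\Pi(a,z_\theta)|-\sum_{Y_\theta}\omega h-CM .
\]
By~\eqref{eq:schwarz}, \eqref{eq:poisson} and~\eqref{eq:large}, the mean of the right side over $\theta$ is at least $N\sigma-CM\ge N\sigma/2$. For some $\theta$, then,
\begin{equation}\label{eq:mass}
\sum_{y\in Y_\theta}\frac{\mu(y)}{\sigma^2+y^2}\ge\frac N4 .
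\end{equation}

\medskip
\emph{Step 4: conclusion.}
On this lattice take $y_*$ from Step 2, and put $L=\max(C_1M,\sigma)$. Then $(y-y_*)^2\le2(L/\sigma)^2(\sigma^2+y^2)$. From~\eqref{eq:upper} and~\eqref{eq:mass},
\[
4\delta\ge\frac{N\sigma^2}{4L^2}-\Big(\frac1{L^2}+\frac16\Big)\mu(y_*)\ge\frac{N\sigma^2}{4L^2}-\delta .
\]
Thus $N\sigma^2\le L^2/2$. This excludes $L=\sigma$, so $a\le2C_1M/\sqrt N$, a contradiction when $K_0>2C_1$.
\end{proof}

Memoryless protocols obey a stronger limit.

\begin{lemma}\label{lem:static}
Under Assumption~\ref{as:AB}, there is $\tau_0=\tau_0(A,B)$ with the following property. For $\tau>\tau_0$, every protocol~\eqref{eq:protocol} with $r=0$, on every graph, has a closed-loop characteristic root in $\re s>0$.
\end{lemma}

\begin{proof}
Suppose that this fails along a sequence $\tau\to\infty$. After scaling time, $A_0=I_N\otimes\tau A$ and $\rank A_1\le lN$. Apply Lemma~\ref{lem:pos}(iii) to $\phi_0$ and divide by $N$. With $\lambda$ ranging over the eigenvalues of $A$, the function
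\[
H_\tau(s)=\frac l2+\sum_\lambda\hat\phi_0\big(\tau(s-\lambda)\big)
\]
has nonnegative real part in $\re s>2/\tau$. Since $H_\tau(2\alpha)\to l/2$, Lemma~\ref{lem:cara} shows that $H_\tau(s)$ stays bounded at each point of the disc $|s-2\alpha|<3\alpha/2$. For $\re s$ slightly less than $\alpha$,
\[
H_\tau(s)=\frac l2+o(1)+\frac{e^{\tau(\alpha-s)}}{\tau^2}\sum_{\re\lambda=\alpha}\frac{e^{i\tau\im\lambda}}{(s-\lambda)^2}.
\]
Along a subsequence, the last sum converges to a nonzero rational function. Choose such an $s$ in the disc where this limit does not vanish. Then $|H_\tau(s)|\to\infty$, a contradiction.
\end{proof}

\subsection{Protocol design with shared states}\label{sec:design}

First let $\tau=1$ and $l=1$, and suppose that the $N$ followers form one component. Let $p(s)=\det(sI-A)$. By controllability, there is a row vector $C_y$ with $C_y(sI-A)^{-1}B=1/p(s)$. The signals $y_i=C_y\tilde x_i$ are available by Lemma~\ref{lem:blocks}(i). Consider
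\begin{equation}\label{eq:ring}
u_{i+1}=y_i\quad(1\le i<N),\qquad g_0\Big(\frac d{dt}\Big)u_1=-\sum_{k=1}^Ng_k\Big(\frac d{dt}\Big)y_k ,
\end{equation}
where $g_0$ is monic and $\deg g_k<\deg g_0$ for $k\ge1$. The last equation is realized in observer canonical form with $\deg g_0$ states. The transfer function from $u_1$ to $y_k$ is $(e^{-s}/p)^k$, so the closed-loop characteristic function is
\begin{equation}\label{eq:F}
F(s)=\sum_{k=0}^Ng_k(s)\,p(s)^{N-k}e^{-ks}.
\end{equation}
In this design the followers' own input delays act as a tapped delay line for one shared compensator.

\begin{lemma}\label{lem:poly}
Let $p$ be real and monic of degree $n\ge1$, with all zeros in $|s|\le\varrho$, where $\varrho\ge1$. For every $N\ge1$ there are real polynomials $g_0,\dots,g_N$ as above such that
\[
\deg g_0\le C\sqrt N\,(\varrho+\log N)
\]
and~\eqref{eq:F} has no zero in $\re s\ge0$. The constant $C$ depends only on $n$.
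\end{lemma}

\begin{proof}
All constants $C$ in this proof depend only on $n$. If $F$ solves the problem for $p(s-b)$ with $b>0$, then $F(s+b)$ solves it for $p$. Taking $b=\varrho+10$ and renaming $\varrho$, we may assume that the zeros $\lambda_j$ of $p$ satisfy
\[
\re\lambda_j\ge10,\qquad|\lambda_j|\le\varrho .
\]
We find a real function $f$ without zeros in $\re s\ge0$, and an $F$ with $|F-f|<|f|$ there.

\medskip
\emph{Step 1: bounded $N$.}
Let $N=1$, let $m=\lceil C_0\varrho\rceil\ge n$ with $C_0=C_0(n)$ large, and let $T$ be the Taylor polynomial of $e^{-s}$ at $0$ of degree $m-1$. Then $|T|\ge e^{-2\varrho}/2$ in $|s|\le2\varrho$, and $|e^{-s}-T(s)|\le|s|^m/m!$ in $\re s\ge0$. Put $f=(s+\varrho)^{m+n}$. The Hermite interpolant of $f/T$ at the zeros of $p$ is
\[
g_1(s)=\frac1{2\pi i}\oint_{|\zeta|=2\varrho}\frac{f(\zeta)}{T(\zeta)p(\zeta)}\,\frac{p(\zeta)-p(s)}{\zeta-s}\,d\zeta .
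\]
It has degree less than $n$, and $|g_1(s)|\le Ce^{2\varrho}(3\varrho)^m|s+\varrho|^n$ in $\re s\ge0$. The polynomial $g_0=(f-g_1T)/p$ is monic of degree $m$, and $F-f=g_1(e^{-s}-T)$. Hence
\[
|F-f|/|f|\le Ce^{2\varrho}(3\varrho)^m/m!<1 .
\]
The $N$-th power of this $F$ has the form~\eqref{eq:F} with $\deg g_0=Nm$. This proves the lemma for $N$ below any absolute constant $N_0$.

\medskip
\emph{Step 2: parameters for $N\ge N_0$.}
With a new large constant $C_0=C_0(n)$, put
\[
K=10^4,\qquad m=\big\lceil C_0\sqrt N(\varrho+\log N)\big\rceil,\qquad R=\frac m{30K},\qquad W=\frac R{\sqrt N},
\]
\[
\gamma=\frac{R^2}{12}=\frac{NW^2}{12},\qquad H=m\log(KR),\qquad P=(2m)^n .
\]
Then $|p|\le P$ in $|s|\le m$. We can arrange that
\begin{equation}\label{eq:param}
W\ge100(\varrho+\log P),\qquad R\ge100W,\qquad m\log W\ge H-NW/2 .
\end{equation}
The first inequality holds for large $C_0$, since $\log P=n\log(60K\sqrt NW)$. The other two say that $\sqrt N\ge100$ and $\sqrt N\ge60K\log(K\sqrt N)$, and they determine $N_0$.

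\medskip
\emph{Step 3: a psh weight.}
Define
\[
\mathcal C=\{|s|\le R,\ \re s\le-W\},\qquad\mathcal C'=\{0<\operatorname{dist}(s,\mathcal C)\le1\},\qquad
U(s)=m\log|s+W|-6\gamma\re\frac1{s+W}.
\]
The function $U$ is harmonic outside $\mathcal C$. There, either $\re(s+W)>0$ or $|s+W|\ge R/2$, so
\begin{equation}\label{eq:outside}
-6\gamma\re\frac1{s+W}\le R\le m\qquad(s\notin\mathcal C).
\end{equation}
For $s\in\mathcal C'$ we have $|s+W|\le2R$ and $\re(W-s)\ge2W-1$. With~\eqref{eq:param}, this gives
\begin{equation}\label{eq:layer}
U(s)<H,\qquad U(-s)\ge m\log W-\tfrac13NW\ge H-\tfrac56NW\qquad(s\in\mathcal C').
\end{equation}
Consider three psh functions of $(s,w)$, each on its own domain:
\begin{align*}
\Phi_1&=U(s)&&\text{for }s\notin\mathcal C,\\
\Phi_2&=U(-s)+N\log|w|&&\text{for }-s\notin\mathcal C,\\
\Phi_3&=H+\tfrac32\log|wp(s)-e^{-s}|+(N-\tfrac32)\log^+|w|&&\text{for }|s|<m .
\end{align*}
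At each point of $\mathbb C^2$, let $\Phi$ be the maximum of those that are defined. To prove that $\Phi$ is psh, it suffices to show that each $\Phi_j$ is dominated by the other two near the boundary of its domain.

(a) Let $s\in\mathcal C'$. If $|wp|\le|e^{-s}|/2$, then $|wp-e^{-s}|\ge1$ and $\Phi_3\ge H$. Otherwise $\log|w|\ge W-1-\log(2P)\ge5W/6$, and $\Phi_2\ge H$ by~\eqref{eq:layer}. Thus
\begin{equation}\label{eq:floor}
\Phi_1<H\le\max(\Phi_2,\Phi_3)\qquad(s\in\mathcal C').
\end{equation}

(b) Let $-s\in\mathcal C'$, so that $|p(s)|\ge2$ and $\Phi_2\le H+N\log|w|$. If $|wp|\ge2|e^{-s}|$, then $|wp-e^{-s}|\ge|w|$ and $\Phi_3\ge H+N\log|w|$. Otherwise $\log|w|\le1-W\le-5W/6$, and $\Phi_1\ge H+N\log|w|$ by~\eqref{eq:layer}.

(c) Let $m-1\le|s|<m$. Since $P\le e^m$, we have $\Phi_3\le H+2m+N\log^+|w|$. Also $U(\pm s)\ge m\log(29KR)-m>H+2m$. Hence $\Phi_3<\max(\Phi_1,\Phi_2)$.

So $\Phi$ is psh on $\mathbb C^2$. By its definition and~\eqref{eq:outside},
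\begin{equation}\label{eq:growth}
\Phi(s,w)-m\log(1+|s|)-N\log^+|w|\quad\text{is bounded above.}
\end{equation}

\medskip
\emph{Step 4: a smooth approximate solution.}
Put
\[
p^*(s)=\prod_j(s+4+\bar\lambda_j),\qquad f(s)=(s+2R)^{m+1}p^*(s)^N\exp\Big(-\frac\gamma{s+W}\Big),\qquad w_s=\frac{e^{-s}}{p(s)} .
\]
The function $f$ is real, and it is holomorphic without zeros in $\re s\ge-1$. Moreover, $|p^*|\ge|p|$ in $\re s\ge-2$ and $|p^*|\le|p|$ in $\re s\le-2$.

Choose smooth functions $\chi,\vartheta:\mathbb C\to[0,1]$ with gradients bounded by an absolute constant. Let $\chi=0$ near $\mathcal C$ and $\chi=1$ outside $\mathcal C\cup\mathcal C'$. Let $\vartheta=0$ for $|s|\le\varrho+1$ and $\vartheta=1$ for $|s|\ge\varrho+2$. Define
\[
G_0(s,w)=\chi(s)f(s)\,\ell(s,w)^N,\qquad\ell(s,w)=\frac{\vartheta(s)}{p(s)}+\big(1-\vartheta(s)\big)we^s .
\]
Then $G_0$ is smooth on $\mathbb C^2$ and is a polynomial of degree at most $N$ in $w$. Where $p(s)\ne0$, we have $G_0(s,w_s)=\chi f/p^N$. The function $h=\partial G_0/\partial\bar s$ vanishes unless $s$ lies in one of two disjoint regions.

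The first is $\mathcal C'$, where $G_0=\chi f/p^N$. By~\eqref{eq:outside}, $|f/p^N|\le(3R+1)^{m+1}e^m\le m(9R)^m$ there. With~\eqref{eq:floor},
\[
|h|e^{-\Phi}\le Cm\,(9/K)^m .
\]

The second is the annulus $\varrho+1\le|s|\le\varrho+2$. There $|p|\ge1$, and
\[
|\ell|\le e^{\varrho+2}\max(1,|w|),\qquad|\partial\ell/\partial\bar s|\le Ce^{\varrho+2}|w-w_s|,\qquad|f|\le(3R)^{m+1}P^Ne^{-NW/24},
\]
where the last bound uses $\re\,(s+W)^{-1}\ge1/(2W)$. By~\eqref{eq:param}, $Pe^{\varrho+2}e^{-W/24}\le1$. Using $\Phi\ge\Phi_3$, we obtain
\[
|h|e^{-\Phi}\le CNm\,(3/K)^m\Big(\frac{\max(1,|w|)}{|w-w_s|}\Big)^{1/2}.
\]
The square of the last factor is integrable against $(1+|w|^2)^{-2}$, uniformly in $w_s$.

Both regions lie in $|s|\le m$, and $N\le m^2$. Lemma~\ref{lem:dbar} with $\varphi=2\Phi+2\log(1+|w|^2)$ therefore gives $v$ such that $G=G_0-v$ is entire and
\begin{equation}\label{eq:L2}
\int_{\mathbb C}\frac{I(s)}{1+|s|^2}\le Cm^{10}\Big(\frac9K\Big)^{2m},\qquad\text{where}\quad I(s)=\int_{w\in\mathbb C}\frac{|v(s,w)|^2e^{-2\Phi(s,w)}}{(1+|w|^2)^2}.
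\end{equation}

\medskip
\emph{Step 5: $G$ is a polynomial of the required shape.}
Let $f_0$ be the polynomial part of the Laurent expansion of $f/p^N$ at infinity. It is monic of degree $m+1$, and $(G_0-f_0)/(1+|w|)^N$ is bounded. By~\eqref{eq:growth} and~\eqref{eq:L2}, the entire function $G-f_0$ is square integrable against $(1+|s|^2)^{-m-1}(1+|w|^2)^{-N-2}$. By Parseval's identity on tori, its Taylor series contains only monomials $s^jw^k$ with $j<m$ and $k\le N$. Hence $G=\sum_{k=0}^Ng_k(s)w^k$, where $g_0$ is monic of degree $m+1$ and $\deg g_k<m$ for $k\ge1$. The corresponding function~\eqref{eq:F} is $F=p^NG(s,w_s)$.

\medskip
\emph{Step 6: $F$ is close to $f$.}
Let $|\re s|\le1$. Then $\chi(s)=1$, $|w_s|\le e/9<1/2$, and
\begin{equation}\label{eq:error}
\Big|1-\frac Ff\Big|=\frac{|p|^N|v(s,w_s)|}{|f|}\le\frac{e^\beta\,|v(s,w_s)|}{|s+2R|^{m+1}},\qquad\beta=\gamma\re\frac1{s+W}\ge0 .
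\end{equation}
Put $\delta=K^{-2m/3}e^{-2\beta}/P\le1/2$. On the disc $|w-w_s|\le\delta$ we have $|w|\le1$ and
\[
\Phi\le m\log|s+2R|-3\beta .
\]
For $\Phi_1$ and $\Phi_2$, this follows from $|W\pm s|\le|s+2R|$ and $\re\,(W-s)^{-1}\ge\frac12\re\,(W+s)^{-1}$. For $\Phi_3$, it follows from $H+\frac32\log(P\delta)=m\log R-3\beta$.

Since $v(s,\cdot)$ is holomorphic, the mean value inequality on this disc gives
\[
|v(s,w_s)|^2\le C\delta^{-2}|s+2R|^{2m}e^{-6\beta}I(s).
\]
Insert this in~\eqref{eq:error}. The powers of $e^\beta$ cancel, and $|s+2R|^2\ge1+|s|^2$. By~\eqref{eq:L2},
\[
\int_{|\re s|\le1}\Big|1-\frac Ff\Big|^2\le CP^2m^{10}\Big(\frac{81}{K^{2/3}}\Big)^m\le Cm^{2n+10}\,4^{-m}.
\]
The function $1-F/f$ is holomorphic in $\re s\ge-1$. For large $C_0$, the mean value inequality on unit discs gives $|1-F/f|\le1/2$ on the imaginary axis. Both $F$ and $f$ are asymptotic to $s^{m+1+nN}$ in $\re s\ge0$. The maximum principle thus gives $|1-F/f|\le1/2$ throughout $\re s\ge0$.

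Finally, replace the coefficients of the $g_k$ by their real parts. This replaces $F(s)$ by $\frac12\big(F(s)+\overline{F(\bar s)}\big)$, and the last inequality is preserved because $f$ is real.
\end{proof}

\begin{theorem}\label{thm:design}
Let Assumptions~\ref{as:AB} and~\ref{as:G} hold, and let $\tau>0$ be arbitrary. Consensus tracking is achieved by a protocol of the form~\eqref{eq:protocol}, with all $K^2_{ij}=0$, in which each component of $N'$ followers uses a total of at most
\begin{equation}\label{eq:total}
C_2\sqrt{N'}\,(1+\tau+\log N')
\end{equation}
states. These states may be divided arbitrarily among the followers of the component, and $C_2$ depends only on $A$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:blocks}(i), each follower has access to the errors and protocol states of its whole component. We use only these signals, so the components decouple.

For $l=1$, scale time so that the delay is $1$. Apply~\eqref{eq:ring} and Lemma~\ref{lem:poly} to $p(s)=\det(sI-\tau A)$, with $\varrho=1+\tau\|A\|$. Lemma~\ref{lem:roots} gives exponential stability.

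For $l>1$, let $\mathcal V_0=\{0\}$, and let $\mathcal V_j$ be the smallest $A$-invariant subspace containing the first $j$ columns of $B$. Set the $j$-th input to zero, and delete its column, whenever $\mathcal V_j=\mathcal V_{j-1}$. In a basis adapted to these subspaces, $A$ and $B$ are block upper triangular. There are at most $n$ diagonal pairs, and each is controllable with a single input. Apply the single-input design to each pair, using only the coordinates of that block. The closed loop is block triangular with stable diagonal blocks.
\end{proof}

\begin{remark}
For fixed $\tau$ and one component, the total~\eqref{eq:total} is $O(\sqrt N\log N)$. All but a vanishing fraction of the followers then need no protocol state. For $\tau>\tau_0$, Lemma~\ref{lem:static} shows that the total cannot be zero.
\end{remark}

\subsection{The critical delay without $u_0(t)$ and disturbances}\label{sec:main}

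\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:AB}, there are constants $c,C>0$, depending only on $(A,B)$, such that for every graph satisfying Assumption~\ref{as:G} and every integer $r\ge0$,
\[
c\,(1+r\sqrt\kappa)\le\tau^*(\mathcal G,r)\le C\,(1+r\sqrt\kappa).
\]
Moreover, for each $\tau\le c(1+r\sqrt\kappa)$, consensus tracking is achieved by a protocol with $r$ states per follower and all $K^2_{ij}=0$.
\end{theorem}

\begin{proof}
For $r=0$, the upper bound is Lemma~\ref{lem:static}. For $r\ge1$, apply Theorem~\ref{thm:limit} to the diagonal block of a smallest component. By Lemma~\ref{lem:blocks}(ii), this block has dimension $(n+r)\kappa$, and the multiplicity is at least $\kappa$. Hence
\[
\alpha\tau\le K_0(n+r)\sqrt\kappa\le K_0(n+1)\,r\sqrt\kappa .
\]

For the lower bound, choose $t_0\ge1$ such that $C_2(1+2\log t)\le t/2$ for all $t\ge t_0$. Suppose first that $r\sqrt\kappa\ge t_0$ and $\tau\le r\sqrt\kappa/(2C_2)$. For a component of size $N'\ge\kappa$, we have $\log N'\le2\log(r\sqrt{N'})$. Thus~\eqref{eq:total} is at most $rN'$, and Theorem~\ref{thm:design} applies. Unused states are given the dynamics $\dot\eta=-\eta$.

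If $r\sqrt\kappa<t_0$, use $u_i=K_1\tilde x_i$ with $A+BK_1$ Hurwitz. This works for all delays up to a positive constant depending only on $(A,B)$. A sufficiently small $c$ covers both cases.
\end{proof}

\begin{remark}\label{rem:fully}
The upper bound uses only the absence of characteristic roots in $\re s>0$. By Lemma~\ref{lem:roots}, it extends to time-invariant $C^1$ nonlinear protocols with the information pattern of~\eqref{eq:protocol}, whenever the error system has a Lyapunov stable equilibrium. Adaptive gains count as states. A fully distributed protocol of this kind must work for a single follower, so it requires $\tau\le C(1+r)$. For $r\ge1$ and strongly connected followers, independence of the graph therefore costs at least a factor of order $\sqrt N$ in delay.
\end{remark}

\subsection{Consensus tracking with $u_0(t)$ and disturbances}\label{sec:leader}

Under Assumption~\ref{as:S}, the errors satisfy
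\begin{equation}\label{eq:forced}
\dot{\tilde x}_i(t)=A\tilde x_i(t)+B\big[u_i(t-\tau)+E_0(d_i(t)-d_0(t))-u_0(t-\tau)\big].
\end{equation}
We combine the preceding design with Davison's servocompensator~\cite{davison}.

\begin{theorem}\label{thm:leader}
Let Assumptions~\ref{as:AB}--\ref{as:S} hold. There is $c'>0$, depending only on $(A,B,S)$, such that the following holds whenever $r>ln_d$ and $\tau\le c'r\sqrt\kappa$. Some protocol~\eqref{eq:protocol} with $r$ states per follower and all $K^2_{ij}=0$ makes the unforced closed loop exponentially stable, and gives
\[
\limsup_{t\to\infty}\|\tilde x(t)\|\le\Gamma\epsilon
\]
for all initial conditions and disturbances. The finite constant $\Gamma$ depends on the model, $\tau$ and the protocol. If $u_0=0$, then $\tilde x(t)\to0$ exponentially. No follower needs to know $u_0$ or $\epsilon$.
\end{theorem}

\begin{proof}
Choose a real vector $g$ with $(S,g)$ controllable. Choose $C_e\in\mathbb R^{l\times n}$ such that
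\begin{equation}\label{eq:rosen}
\begin{bmatrix}A-\lambda I&B\\C_e&0\end{bmatrix}\quad\text{is invertible for every eigenvalue $\lambda$ of $S$.}
\end{equation}
A generic $C_e$ works, because the kernel of $[A-\lambda I,\ B]$ has dimension $l$ and projects injectively to its first $n$ coordinates. Give follower $i$ the $ln_d$ states
\begin{equation}\label{eq:im}
\dot\zeta_i=(I_l\otimes S)\zeta_i+(I_l\otimes g)C_e\tilde x_i .
\end{equation}

The system with state $(\tilde x_i,\zeta_i)$ is controllable. Indeed, let $[\psi_1,\psi_2]$ be a left eigenvector with eigenvalue $\lambda$ and $\psi_1B=0$. If $\lambda$ is not an eigenvalue of $S$, then $\psi_2=0$, and controllability of $(A,B)$ gives $\psi_1=0$. Otherwise,~\eqref{eq:rosen} gives $\psi_1=0$ and $\psi_2(I_l\otimes g)=0$, and controllability of $(S,g)$ gives $\psi_2=0$.

Apply the construction in Theorem~\ref{thm:main} to this augmented system, using the remaining $r-ln_d\ge r/(ln_d+1)$ states per follower. For $\tau\le c'r\sqrt\kappa$, the unforced closed loop is exponentially stable.

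A disturbance mode $e^{\lambda t}$ produces a steady state proportional to $e^{\lambda t}$. Since $g$ is not in the range of $\lambda I-S$, equation~\eqref{eq:im} forces $C_e\tilde x_i=0$ in this steady state. Then~\eqref{eq:forced} and~\eqref{eq:rosen} give $\tilde x_i=0$. The contributions of the disturbances and initial conditions to $\tilde x$ therefore decay exponentially. The contribution of $u_0$ is a convolution with an integrable kernel, whose $L^1$ norm serves as $\Gamma$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}, the range of delays in Theorem~\ref{thm:leader} is optimal up to a constant. These results describe orders of growth and are not yet practical designs. The threshold $N_0$ in Lemma~\ref{lem:poly} is of order $10^{14}$, and the proofs give no useful bound on the gains, on $\Gamma$, or on the sensitivity to model errors and communication latency.
\end{remark}

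\section{Examples}

\textbf{Example 1.}
Consider the directed path $0\to1\to\dots\to N$, with $r\ge1$ and agents satisfying Assumption~\ref{as:AB}. Here $\kappa=1$, so $\tau^*=\Theta(r)$ for every $N$. The same holds after adding all edges $j\to i$ with $j<i$. If instead the single edge $N\to1$ is added, then $\kappa=N$ and $\tau^*=\Theta(r\sqrt N)$.

\medskip
\textbf{Example 2.}
Sharing already helps two followers. Let $\dot{\tilde x}_i=a\tilde x_i+u_i(t-1)$ with $a>1$. In a component without protocol states, the characteristic function is a product of factors $F=s-a+ke^{-s}$ with $k\in\mathbb C$. Each satisfies $F'=-F$ at $s=a-1$, so it has a zero in $\re s>0$ by Lemma~\ref{lem:pos}(i). Two followers in separate components therefore need at least two states.

Now let two followers in one component share one state. Protocol~\eqref{eq:ring}, with direct feedthrough allowed, gives
\[
F=(s+k_0)p^2+(k_1s+k_2)\,pe^{-s}+(k_3s+k_4)\,e^{-2s},\qquad p=s-a .
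\]
For $a=1$, this family contains $(s+1)(s-1+e^{-s})^2$, which has a fourfold zero at the origin. It has no other zero in $\re s\ge0$, because such a zero would satisfy $\int_0^1e^{-st}dt=1$.

Put $w=e^{-s}/(s-1)=-1-s^2/2+O(s^3)$. The span of the derivatives of $F$ with respect to $k_0,\dots,k_4$ contains $p^2$ times each of
\[
1,\qquad sw,\qquad1+w,\qquad sw(1+w).
\]
These vanish at the origin to orders exactly $0,1,2,3$. Hence, for $a$ near $1$ and small $\varepsilon>0$, the four linear equations $F^{(j)}(-\varepsilon)=0$, $0\le j\le3$, have a real solution close to the original gains. By Rouch\'e's theorem, $-\varepsilon$ is then the only zero near the origin, and no other zero enters $\re s\ge0$. One shared state thus stabilizes both followers for some $a>1$.

\section{Conclusion}

For exponentially unstable agents and the time-invariant protocols~\eqref{eq:protocol}, the critical input delay is of order $1+r\sqrt\kappa$ on every leader-rooted directed graph. Followers that can reach one another can share the states needed for delay compensation, and a protocol that must work on all graphs cannot obtain this gain. Three questions remain open here. The first is whether~\eqref{eq:total} is sharp when there are fewer states than followers, a range in which we have no matching lower bound. The second is how much of the gain survives a prescribed robustness requirement. The third is what happens when messages have bounded dimension and cannot be relayed instantaneously.

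\end{document}
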